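# Keep the Slope, Swap the Step: A Short Proof of Stationarity for Zero-and-First-Order Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

A step size chosen from the current minibatch is correlated with the search direction, which complicates convergence analysis. McGee, Bergou, and Dutta prove that their zero-and-first-order (ZFO) method nevertheless reaches a neighborhood of stationarity. Their proof compares each update with an exact line search on the true objective, passing through an expected surrogate. We give a short proof that needs neither of these objects. One application of the mean value theorem exchanges the selected step for a step determined by the past, and the resulting inequality telescopes. The proof uses a subset of the original hypotheses and recovers the full theorem, with a bound that is smaller by at least a quarter.

## 1 Introduction

Stochastic optimizers can set their step sizes from a few extra evaluations of the minibatch objective [2, 4]. The ZFO framework of McGee, Bergou, and Dutta [1] is a method of this kind. It takes a direction from a first-order optimizer, fits a Taylor or Padé model along that direction, and maximizes the model over a bounded interval. Its main guarantee [1, Theorem 3] bounds the expected squared gradient norm by an $O(1/T)$ term plus an average step-selection error.

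The only earlier proof we know is the one in [1]. It rests on a lemma stating that the selected step is nearly optimal for the true objective on the whole interval. That lemma requires two uniform approximations: the true objective by the expected surrogate, and the expected surrogate by the sampled one. The theorem, however, concerns only gradients. We therefore ask:

> *Can stationarity be obtained from the slope at the current iterate, without showing that the selected step is nearly optimal for the true objective?*

**Problem Setup.** Let $J:\mathbb R^d\to\mathbb R$ be the objective to be maximized, and fix a starting point $\theta_0$. Write $\mathbb E_t$ and $\mathbb P_t$ for expectation and probability given the history before iteration $t$. This history determines $\theta_t$.

At iteration $t$, a batch of $n$ examples supplies a surrogate $F_t$, a unit direction $z_t$, and a radius $R_t\ge0$. The method examines $\phi_t(s)=F_t(\theta_t+sz_t)$ and sets

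$$
\theta_{t+1}=\theta_t+s_tz_t,\qquad s_t\in I_t=[0,R_t].
$$

We allow any measurable choice of $s_t\in I_t$. This covers all four ZFO variants and their safeguards. Define

$$
G_t=\|\nabla J(\theta_t)\|,\qquad
p_t=\langle\nabla J(\theta_t),z_t\rangle,\qquad
q_t=\mathbb E_t[p_t],\qquad
\gamma_t=\max_{s\in I_t}\phi_t(s)-\phi_t(s_t).
$$

Thus $p_t$ is the true slope, and $\gamma_t\ge0$ is the model-selection gap, written $\phi(s_\phi)-\phi(s_M)$ in [1]. Note that $|p_t|\le G_t$ and $|q_t|\le G_t$. Appendix A discusses related work.

**Contributions.**

*(i)* **A direct proof.** We derive the stationarity theorem from one elementary inequality that holds for every realization of the batch. No result of [1] is used.

*(ii)* **Fewer hypotheses and a smaller constant.** The proof needs no smoothness of the expected surrogate, no concentration of function values, and no derivatives beyond the second. It also replaces the denominator $3\mu^2-4\delta$ of [1] by $4\mu^2-4\delta$.

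## 2 Methodology

**The obstacle.** To first order, iteration $t$ gains $s_tp_t$. Both factors depend on the same batch, so knowing $\mathbb E_t[p_t]=q_t$ does not determine the mean gain. For a step $h$ fixed by the past, the mean gain would simply be $hq_t$.

**Exchanging the step.** We bound the cost $(h-s_t)p_t$ of replacing $s_t$ by $h$ in this linear term.

*(a)* **Accurate slope.** If $\phi_t'(0)$ is close to $p_t$, the mean value theorem shows that the cost is close to $\phi_t(h)-\phi_t(s_t)$. By definition, this difference is at most $\gamma_t$.

*(b)* **Inaccurate slope.** Otherwise we use the trivial bound $R_tG_t$.

The exchange occurs only in the analysis. The algorithm is unchanged.

## 3 Theoretical Analysis

We state the one-step inequality in §3.1 and the stationarity theorem in §3.2. Complete proofs are in Appendix B.

We keep the constants of [1]. Let $W>0$, $\mathcal L_J,\mathcal L_{\bar F},\sigma\ge0$, and $0<\delta<1$, and set

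$$
\mathcal K=\mathcal L_J+\mathcal L_{\bar F}+2W,\qquad
\rho=\sigma\sqrt{\frac{2\log(4/\delta)}{n}}.
$$

The error terms of [1] are then exactly

$$
\Delta_t=\mathcal KR_t^2+2\rho(1+R_t)+\gamma_t,\qquad
\tilde\Delta_T=\frac1T\sum_{t=0}^{T-1}\mathbb E[\Delta_t].
$$

In [1], $\mathcal L_{\bar F}$ is the smoothness constant of the expected surrogate $\bar F_t$. Here it may be any nonnegative number.

### 3.1 Local Convergence Analysis

**Assumption 1 (Batch curvature).** Each $\phi_t$ is twice continuously differentiable on $I_t$, with $|\phi_t''|\le W$.

**Assumption 2 (Smooth objective).** The gradient $\nabla J$ is $\mathcal L_J$-Lipschitz, and $J\le J^\star$.

Let $\mathcal B_t=\{|\phi_t'(0)-p_t|>\rho\}$ be the event that the batch slope is inaccurate.

**Lemma 1 (Step exchange).** *Under Assumptions 1 and 2, for every realization and every $h\in I_t$,*

$$
hp_t\le J(\theta_{t+1})-J(\theta_t)+\Delta_t+\frac{G_t^2}{2\mathcal K}\mathbf 1_{\mathcal B_t}.
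$$

The selected step does not appear on the left, so its correlation with the direction no longer matters.

### 3.2 Global Convergence Analysis

**Assumption 3 (Slope accuracy).** For every $t$, $\mathbb P_t(\mathcal B_t)\le\delta$.

**Assumption 4 (Alignment).** For some $\mu>0$ and every $t$, $q_t\ge\mu G_t$.

**Theorem 1 (Stationarity).** *Suppose that Assumptions 1–4 hold, that $\delta<\mu^2$, and that $q_t/(2\mathcal K)\in I_t$ almost surely for every $t$. Then, for every integer $T\ge1$,*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla J(\theta_t)\|^2
\le\frac{2\mathcal K}{\mu^2-\delta}\left(\frac{J^\star-J(\theta_0)}{T}+\tilde\Delta_T\right).
\tag{1}
$$

*In particular, if $\chi=3\mu^2-4\delta>0$, then*

$$
\min_{0\le t<T}\mathbb E\|\nabla J(\theta_t)\|^2
\le\frac{8\mathcal K(J^\star-J(\theta_0))}{\chi T}+\frac{8\mathcal K\tilde\Delta_T}{\chi}.
\tag{2}
$$

Inequality (2) is the conclusion of [1, Theorem 3]. The hypotheses of that theorem include all of ours:

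- Assumption 1 follows by averaging the per-example bounds in [1, Assumptions 1–2].
- Assumption 2 is part of [1, Assumption 5], and Assumption 4 is [1, Assumption 6].
- Assumption 3 is the slope half of the standing concentration premise stated just before Lemma 1 of [1]. That premise bounds $|\phi_t'(0)-\langle\nabla\bar F_t(\theta_t),z_t\rangle|$ by $\rho$ with conditional probability at least $1-\delta$. The setting of [1] also stipulates $\nabla\bar F_t(\theta_t)=\nabla J(\theta_t)$, so the inner product equals $p_t$.
- The conditions $q_t/(2\mathcal K)\in I_t$ and $\chi>0$ appear in [1, Theorem 3], and the latter implies $\delta<\mu^2$.

Theorem 1 therefore gives the original result at full strength. The ratio of the constant in (1) to that in (2) is $(3\mu^2-4\delta)/(4\mu^2-4\delta)<3/4$.

## 4 Limitations, Discussion, and Conclusion

**What has been removed?** The proof in [1] compares $J$ with $\bar F_t$ along the line, and then compares $\bar F_t$ with $F_t$, taking $W\ge\mathcal L_{\bar F}$. It chains these estimates through the line maximizers of $J$ and $F_t$. A further smoothness estimate then bounds the line maximum of $J$ from below. The single mean value estimate (5) below replaces all four steps, and it needs no relation between $W$ and $\mathcal L_{\bar F}$.

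**Can slope accuracy be removed too?** The condition $q_t/(2\mathcal K)\le R_t$ and Assumption 4 already give

$$
G_t^2\le\frac{4\mathcal K^2R_t^2}{\mu^2}\le\frac{4\mathcal K\Delta_t}{\mu^2},
$$

which implies (2) when $\delta\ge\mu^2/4$. For smaller $\delta$, Assumption 3 cannot be dropped. Take

$$
J(\theta)=-\theta^2/2,\qquad \theta_0=-1,\qquad z_t=1,\qquad R_t=\frac1{2\mathcal K},\qquad \phi_t(s)=-s.
$$

Maximizing $\phi_t$ gives $s_t=0$, so $G_t=q_t=1$ and $\gamma_t=0$ for all $t$. Every hypothesis except Assumption 3 holds, with $\mu=1$. Yet as $T,n\to\infty$, the right side of (2) tends to $2/(3-4\delta)$, which is below $1$ when $\delta<1/4$.

**Limitations.** As in [1], slope accuracy along a batch-dependent direction is assumed, and the theorem does not assert that $\tilde\Delta_T$ is small. The curvature and model-error estimates of [1, Theorems 1–2] are separate results that neither stationarity proof needs. Any bound on $\gamma_t$ can be substituted into (1) afterwards.

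**Conclusion.** For stationarity, it is enough to compare the selected step with one other step in the linearized objective. The sampled surrogate provides that comparison directly.

---

# Appendix

**Organization.** Appendix A identifies the earlier ideas on which the argument draws. Appendix B proves Lemma 1 and Theorem 1.

## A Related work

**Zero-and-First-Order Step Selection.** The algorithm, the error $\Delta_t$, and the bound (2) are due to McGee, Bergou, and Dutta [1], whose framework extends the quadratic step rule of Bu and Xu [2]. From the proof in [1] we retain the comparison step $q_t/(2\mathcal K)$, the use of Young's inequality on the failure event, and the final telescoping sum. The last of these is standard in nonconvex stochastic optimization [7]. Our contribution is the step-exchange inequality, which makes [1, Lemma 1] unnecessary.

**Correlated Step Sizes.** Ward, Wu, and Bottou [3] analyze AdaGrad by replacing its step size with a proxy determined by the past and bounding the difference. Our exchange follows the same principle. Their bound uses the explicit AdaGrad formula, whereas ours uses the gap $\gamma_t$. Correlation between step and direction also arises in stochastic Armijo line search [4].

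**Probabilistic Models.** Treating accurate and inaccurate iterations separately, under a conditional probability bound, is a standard device in the analysis of line search with random models [5, 6].

## B Addendum to Theoretical Analysis

### B.1 Step Exchange

*Proof of Lemma 1.* Drop the index $t$, so that $s$ denotes the selected step. Since $\|z\|=1$, $0\le s\le R$, and $\mathcal L_J\le\mathcal K$, Assumption 2 gives

$$
J(\theta+sz)-J(\theta)=\int_0^s\langle\nabla J(\theta+uz),z\rangle\,du\ \ge\ sp-\tfrac12\mathcal KR^2.
\tag{3}
$$

It remains to bound $(h-s)p$, where $|h-s|\le R$. On $\mathcal B$, Young's inequality gives

$$
(h-s)p\le RG\le\tfrac12\mathcal KR^2+\frac{G^2}{2\mathcal K}.
\tag{4}
$$

Off $\mathcal B$, Assumption 1 gives $|p-\phi'(u)|\le\rho+WR$ for all $u\in I$. Apply the mean value theorem to $u\mapsto up-\phi(u)$, and use $2W\le\mathcal K$:

$$
(h-s)p\le\phi(h)-\phi(s)+(\rho+WR)R\le\gamma+\rho R+\tfrac12\mathcal KR^2.
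\tag{5}
$$

Now write $hp=sp+(h-s)p$ and combine (3) with (4) or (5). The lemma follows because $\mathcal KR^2\le\mathcal KR^2+\rho R+\gamma\le\Delta$. ∎

### B.2 Global Stationarity

*Proof of Theorem 1.* We may assume $\tilde\Delta_T<\infty$. Since $\mathcal KR_t^2\le\Delta_t$ and $G_t\le G_0+\mathcal L_J\sum_{k<t}R_k$, we have $\mathbb E[G_t^2]<\infty$ for $t<T$. All terms below are therefore integrable.

Take $h=q_t/(2\mathcal K)$ in Lemma 1, sum over $t<T$, and use $J(\theta_T)\le J^\star$. Almost surely,

$$
\sum_{t=0}^{T-1}\bigl(q_tp_t-G_t^2\mathbf 1_{\mathcal B_t}\bigr)
\le2\mathcal K\Bigl(J^\star-J(\theta_0)+\sum_{t=0}^{T-1}\Delta_t\Bigr).
\tag{6}
$$

The history determines $q_t$ and $G_t$, so Assumptions 3 and 4 give

$$
\mathbb E_t\bigl[q_tp_t-G_t^2\mathbf 1_{\mathcal B_t}\bigr]
=q_t^2-G_t^2\,\mathbb P_t(\mathcal B_t)\ge(\mu^2-\delta)G_t^2.
$$

Taking expectations in (6) and dividing by $(\mu^2-\delta)T$ proves (1). Inequality (2) follows because a minimum is at most an average and $4(\mu^2-\delta)\ge\chi>0$. ∎
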